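\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}(\mu,\nu)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[A Sharp Error Bound for Martingale Optimal Transport]{A Sharp Error Bound for Martingale Optimal Transport Via Call Price Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
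We study the upper price bound for an exotic option when the laws of the underlying at two dates are known. Under a martingale Spence Mirrlees condition, the only model which attains the bound is the left-monotone transport plan. We strengthen this theorem to a sharp inequality. If a martingale transport plan misses the bound by $\eps$, then its conditional laws are on average within Wasserstein distance $K(\sigma\eps/\kappa)^{1/3}$ of the left-monotone ones. Here $\sigma$ is the standard deviation of the second margin, $\kappa$ measures the strictness of the Spence Mirrlees condition, and $K$ is an absolute constant. The inequality holds for discrete margins with any number of atoms as well as for general margins. It also shows that the left-monotone plan remains optimal up to order $\gamma^{3/2}$ when a $\gamma$-Lipschitz function is added to the payoff. We close with an example which shows that the exponents cannot be improved.
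\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} martingale optimal transport; left-monotone transport plan; error bound; adapted Wasserstein distance}

\section{Introduction}

The price of an exotic option depends on the model in which it is computed. Quoted call prices restrict the choice of the model, since they determine the law of the underlying at each maturity \cite{BL}, but they leave the dependence between maturities open. Model-independent finance, which goes back to \cite{Hob}, therefore asks for the largest price over all martingale models with the given laws. For two dates this is a transport problem between two probability measures $\mu$ and $\nu$ with an additional martingale constraint \cite{BHP}.

For an important class of payoffs the extremal model is known. Beiglb\"ock and Juillet \cite{BJ} introduced the left-monotone transport plan $\Q^l$ and proved that it is the unique optimizer for certain payoffs. Henry-Labord\`ere and Touzi \cite{HT} identified the martingale Spence Mirrlees condition $c_{xyy}>0$ as the relevant property of the payoff $c$, and \cite{BHT} treats this condition for general margins. Nutz and Stebegg \cite{NS} removed the smoothness assumptions. For discrete margins the problem is a linear program, and B\"auerle and Schmithals \cite[Theorem 4.2]{BS} showed by an exchange argument that a finite-difference form of the condition forces every solution to be left-monotone.

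These theorems concern exact optimizers. A numerical method, such as the entropic scheme in \cite{DM}, only produces an almost optimal plan. The same happens when the payoff is slightly misspecified. One would like to know how far such a plan can be from $\Q^l$. In finance the distance should compare the conditional laws of the second price given the first, because they determine option prices at the first date.

Much is known about stability with respect to the \emph{margins}, see \cite{Ju} for the left-monotone plan and \cite{GO,BP,BJMP,Wi} for general martingale transport. For classical optimal transport there are also bounds on the distance to the optimizer in terms of the optimality gap, see \cite{LN} and the recent papers \cite{Fo,Ru}. We are not aware of such a bound for the left-monotone plan. For fixed discrete margins, Hoffman's theorem on linear inequalities \cite{Hof} gives a linear error bound, but its constant depends on the instance and can blow up when the grid is refined.

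In this paper we prove an error bound with an absolute constant. Suppose that $c$ satisfies the condition of \cite{BS} with strength $\kappa>0$ in the sense of Definition \ref{def:SM}, and that $\nu$ has standard deviation $\sigma$. Theorem \ref{theo:main} states that every martingale transport plan $\Q$ satisfies
\[
 \int W(\Q_x,\Q^l_x)\,\mu(dx)\le K\Big(\frac{\sigma}{\kappa}\big(\Eop_{\Q^l}[c]-\Eop_\Q[c]\big)\Big)^{1/3},
\]
where $\Q_x$ and $\Q^l_x$ are the conditional laws and $W$ is the Wasserstein distance of order one. For discrete margins our hypothesis is exactly that of \cite{BS}, and their optimality theorem is the case in which the right-hand side vanishes. We do not need discrete margins, however, nor bounded supports, nor any regularity of $\nu$ or $\Q^l$. The exponent $1/3$ is optimal.

The proof starts from the minimality of $\Q^l$ in the convex order \cite{BJ}, which we express through call price functions in the spirit of \cite{BHN}. As in stability proofs for classical transport \cite{CDM,Ru}, we then discard the points at which a monotone function grows quickly. The difficulty is that the lower branch of $\Q^l$ is not monotone and may oscillate strongly. We show that it is enough to control one monotone quantity, which for atomless $\mu$ is essentially $\Eop_{\Q^l}[\max\{X,Y\}\mid X=x]$.

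The paper proceeds as follows. Section \ref{sec:prelim} states the problem and collects the tools. In Section \ref{sec:SM} we introduce the uniform Spence Mirrlees condition and bound the optimality gap from below. Section \ref{sec:two} compares two conditional laws at a single point. In Section \ref{sec:main} we prove the error bound and draw some consequences. The example in the final section shows that the results are sharp.

\section{Preliminary Results and the Price Bound Problem}\label{sec:prelim}

Let $X$ and $Y$ be the prices of the underlying at two dates, with laws $\mu$ and $\nu$. Throughout we assume that $\mu\le_c\nu$ in the convex order and that $\nu$ has variance $\sigma^2\in(0,\infty)$. By the \emph{discrete case} we mean that $\mu$ and $\nu$ are supported by $N$ and $M$ points respectively.

We write $\M$ for the set of martingale transport plans, i.e.\ of laws $\Q$ of $(X,Y)$ with these margins and with $\Eop_\Q[Y\mid X]=X$. We disintegrate $\Q(dx,dy)=\mu(dx)\Q_x(dy)$ in such a way that every $\Q_x$ has mean $x$ and finite variance. A \emph{payoff} is a continuous function $c:\supp(\mu)\times\supp(\nu)\to\R$ with $|c(x,y)|\le u(x)+v(y)$ for some real-valued $u\in L^1(\mu)$ and $v\in L^1(\nu)$. In the discrete case every function is a payoff. The upper price bound problem is
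\begin{equation}\tag{P}
 P(\mu,\nu):=\sup_{\Q\in\M}\Eop_\Q[c(X,Y)],
\end{equation}
and $\eps(\Q):=P(\mu,\nu)-\Eop_\Q[c(X,Y)]$ is the \emph{optimality gap} of $\Q$.

\begin{definition}[{\cite[Definition 1.4]{BJ}}]\label{def:lm}
A plan in $\M$ is \emph{left-monotone} if it is concentrated on a Borel set $\Gamma$ which contains no three points $(x,y^-),(x,y^+),(x',y')$ with $x<x'$ and $y^-<y'<y^+$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.5]{BJ}}]
The set $\M$ contains exactly one left-monotone plan $\Q^l$.
\end{theorem}

For a finite measure $\alpha$ on $\R$ with finite first moment, let $F_\alpha(y):=\alpha((-\infty,y])$ and let $C_\alpha(k):=\int(y-k)_+\,\alpha(dy)$ be its call price function. Then $C_\alpha''=\alpha$ in the sense of distributions. For measures with the same mass and mean, $\alpha\le_c\beta$ is equivalent to $C_\alpha\le C_\beta$, and also to the existence of a martingale transport plan from $\alpha$ to $\beta$ \cite{St}.

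The Wasserstein distance of two probability measures is $W(\alpha,\beta):=\int|F_\alpha-F_\beta|\,dy$. It equals the supremum of $\int f\,d(\alpha-\beta)$ over all $1$-Lipschitz functions $f$. If the means agree, then
\begin{equation}\label{eq:onesided}
 W(\alpha,\beta)=2\int(F_\beta-F_\alpha)_+\,dy=2\int(F_\alpha-F_\beta)_+\,dy.
\end{equation}

\begin{definition}
For $\Q\in\M$ we set $d(\Q,\Q^l):=\int W(\Q_x,\Q^l_x)\,\mu(dx)$.
\end{definition}

This distance dominates both the ordinary and the adapted Wasserstein distance of order one between the two plans. We will need the following one-sided form of a classical smoothing inequality.

\begin{lemma}\label{lem:smooth}
Let $\alpha,\beta$ be probability measures with the same mean and let $z:=\int|C_\alpha-C_\beta|\,dk<\infty$. Then for all $a\in\R$
\[
 \int_{-\infty}^a(F_\beta-F_\alpha)_+\,dy\le2\sqrt{F_\beta(a)z}.
\]
In particular $W(\alpha,\beta)\le4\sqrt z$.
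\end{lemma}

\begin{proof}
Put $\Delta:=C_\beta-C_\alpha$, so that $\Delta'=F_\beta-F_\alpha$. Since $F_\alpha$ is nondecreasing, we have for $w>0$
\[
 (F_\beta(y)-F_\alpha(y))_+\le\frac1w\int_0^w\big(F_\beta(y)-F_\beta(y-t)\big)\,dt+\frac{|\Delta(y)-\Delta(y-w)|}{w}.
\]
The integral of the right-hand side over $y<a$ is at most $wF_\beta(a)/2+2z/w$. Minimizing over $w$ gives the first claim. The second follows from \eqref{eq:onesided} as $a\to\infty$.
\end{proof}

\section{Left-Monotonicity and a Uniform Martingale Spence Mirrlees Condition}\label{sec:SM}

An error bound needs a measure of how strictly the Spence Mirrlees condition holds.

\begin{definition}\label{def:SM}
Let $\kappa\ge0$. A payoff $c$ satisfies $(\mathrm{SM}_\kappa)$ if for all $x<x'$ in $\supp(\mu)$ and all $y^-<y'<y^+$ in $\supp(\nu)$ the function $f:=c(x',\cdot)-c(x,\cdot)$ satisfies
\begin{equation}\label{eq:SM}
 \lambda f(y^+)+(1-\lambda)f(y^-)-f(y')\ge\frac\kappa2\,\mu([x,x'])\,(y^+-y')(y'-y^-),
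\end{equation}
where $\lambda=\frac{y'-y^-}{y^+-y^-}$.
\end{definition}

Equivalently, $f(y)-\frac\kappa2\mu([x,x'])y^2$ is convex on $\supp(\nu)$. The condition in \cite{BS} is that the left-hand side of \eqref{eq:SM} is always positive.

\begin{lemma}\label{lem:suff}
\begin{enumerate}
\item[(a)] In the discrete case, $c$ satisfies the condition of \cite{BS} if and only if it satisfies $(\mathrm{SM}_\kappa)$ for some $\kappa>0$.
\item[(b)] Suppose that $\mu([x,x'])\le\rho(x'-x)$ for all $x<x'$ in $\supp(\mu)$. If $c$ is a $C^3$ payoff with $c_{xyy}\ge\kappa_0>0$ on the convex hull of $\supp(\mu)\times\supp(\nu)$, then $(\mathrm{SM}_\kappa)$ holds with $\kappa=\kappa_0/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) there are only finitely many inequalities, and $\mu([x,x'])>0$ in each of them. In (b) we have $f''\ge\kappa_0(x'-x)\ge\kappa\mu([x,x'])$.
\end{proof}

The assumption on $\mu$ in (b) holds if $\mu$ has a density bounded by $\rho$. It also holds if $\mu$ lives on an equidistant grid of mesh $\delta$ and has weights at most $\rho\delta/2$. Thus $\kappa$ stays bounded away from zero when a bounded density is discretized more and more finely.

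From now on we fix $\Q\in\M$. The time value of a call at the first date is
\[
 T_x(k):=C_{\Q_x}(k)-(x-k)_+=
 \begin{cases}\int(k-y)_+\,\Q_x(dy),&k\le x,\\ \int(y-k)_+\,\Q_x(dy),&k\ge x.\end{cases}
\]
Its integral over $k$ is half the variance of $\Q_x$. We put $\nu_A:=\Q(A\times\cdot)$, and define $T^l_x$ and $\nu^l_A$ in the same way from $\Q^l$. A \emph{lower set} is one of the sets $\emptyset$, $\R$, $(-\infty,t)$ or $(-\infty,t]$. For a lower set $A$ let
\begin{align*}
 D_A&:=C_{\nu_A}-C_{\nu^l_A}=\int_A(T_x-T^l_x)\,\mu(dx),\\
 V_A&:=\int D_A(k)\,dk=\frac12\int y^2\,(\nu_A-\nu^l_A)(dy),\\
 O_A&:=\Big\{k\in\R:\int_AT^l_x(k)\,\mu(dx)>0\Big\}.
\end{align*}
The function $D_A$ is Lipschitz and integrable, so it vanishes at $\pm\infty$. The set $O_A$ is open and increases with $A$. It consists of the levels which $\Q^l$ crosses when it transports the mass in $A$.

The inequality $D_A\ge0$ in the next lemma is the minimality property in \cite[Theorem 1.8]{BJ}. We give a proof because we need the other statements as well.

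\begin{lemma}\label{lem:D}
Let $A$ be a lower set.
\begin{enumerate}
\item[(a)] We have $\Q^l(A^c\times O_A)=0$.
\item[(b)] Outside $O_A$ we have $D_A=\int_AT_x\,\mu(dx)$. On $O_A$ we have $D_A''=-\nu_{A^c}$, so $D_A$ is concave on each component of $O_A$.
\item[(c)] We have $D_A\ge0$, i.e.\ $\nu^l_A\le_c\nu_A$. Moreover $D_A=0$ on each unbounded component of $O_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Gamma$ be the set from Definition \ref{def:lm} and let $k\in O_A$. There is an $x\in A$ such that $T^l_x(k)>0$ and $\Q^l_x$ is concentrated on the section of $\Gamma$ at $x$. Then $\Q^l_x$ charges both sides of $k$, so there are $(x,y^\pm)\in\Gamma$ with $y^-<k<y^+$. Hence $(x',k)\notin\Gamma$ for all $x'\notin A$.

(b) The first claim is immediate from the definition of $O_A$. The second follows from (a), since $D_A''=\nu_A-\nu^l_A=\nu^l_{A^c}-\nu_{A^c}$.

(c) By (b), $D_A\ge0$ outside $O_A$, and by concavity also on the bounded components. On a component $(-\infty,b)$ the function $D_A$ is concave with limit $0$ at $-\infty$, hence nonincreasing. As $D_A(b)\ge0$, it vanishes there. A component $(a,\infty)$ is symmetric. If $O_A=\R$, then $D_A$ is concave on $\R$ with limit $0$ at both ends and thus zero.
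\end{proof}

It is convenient to order the points $x$ by their rank. Define
\[
 \tau(x):=\mu((-\infty,x))+\tfrac12\mu(\{x\}),\qquad A_t:=\{x:\tau(x)\le t\},\qquad G:=\int_\R V_{A_t}\,dt\ge0.
\]
Since $V_{A_t}=0$ for $t\notin[0,1)$, Fubini's theorem gives
\begin{equation}\label{eq:G}
 G=\frac12\int\tau(x)y^2\,d(\Q^l-\Q).
\end{equation}
The next lemma is a consequence of the known optimality of $\Q^l$ under the non-strict condition, see \cite{NS}. We include the short argument.

\begin{lemma}\label{lem:gap}
If $c$ satisfies $(\mathrm{SM}_\kappa)$ with $\kappa\ge0$, then $\Q^l$ solves \textup{(P)} and $\eps(\Q)\ge\kappa G$.
\end{lemma}

\begin{proof}
Put $\tilde c(x,y):=c(x,y)-\frac\kappa2\tau(x)y^2$. By \eqref{eq:G} it suffices to show that $\int\tilde c\,d(\Q^l-\Q)\ge0$. For $x<x'$ in $\supp(\mu)$ we have $\tau(x')-\tau(x)\le\mu([x,x'])$. Hence $\tilde c(x',\cdot)-\tilde c(x,\cdot)$ is convex on $\supp(\nu)$, and linear interpolation extends it to a convex function on the convex hull.

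Take increasing finite sets whose union is dense and contains all atoms of $\mu$. The $n$-th set partitions $\R$ into its points and the remaining open intervals. Let $B_1<\ldots<B_m$ be the cells of positive mass. Choose $x_i\in B_i\cap\supp(\mu)$ such that $u(x_i)$ is at most the $\mu$-average of $u$ over $B_i$, and put $\pi_n:=x_i$ on $B_i$. Let $A^i$ be the smallest lower set containing $B_i$. Summation by parts and Lemma \ref{lem:D}(c) yield
\[
 \int\tilde c(\pi_n(x),y)\,d(\Q^l-\Q)=\sum_{i=1}^{m-1}\int\big(\tilde c(x_{i+1},y)-\tilde c(x_i,y)\big)\,(\nu_{A^i}-\nu^l_{A^i})(dy)\ge0.
\]
For $\mu$-a.e.\ $x$ we have $\pi_n(x)\to x$ and $\tau(\pi_n(x))\to\tau(x)$. The integrands on the left are uniformly integrable under both plans, because $u\circ\pi_n$ is bounded above by a conditional expectation of $u$. Thus we may pass to the limit.
\end{proof}

Next we show that $V_A$ charges for all mass which $\Q$ puts in the wrong place. Let $I_A(x)$ be the closure of the component of $O_A$ containing $x$, and let $I_A(x):=\{x\}$ if $x\notin O_A$. For a closed interval $I$ of length $|I|\in[0,\infty]$ define
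\[
 \out(y,I):=\dist(y,I)^2+|I|\dist(y,I),
\]
with $\infty\cdot0=0$. Further let $\inn(y,I):=(y-a)_+(b-y)_+$ if $I=[a,b]$ is bounded, and $\inn(y,I):=0$ otherwise.

\begin{lemma}\label{lem:defect}
For every lower set $A$,
\[
 \int_{A^c\times\R}\inn(y,I_A(x))\,d\Q+\int_{A\times\R}\out(y,I_A(x))\,d\Q\le4V_A.
\]
\end{lemma}

\begin{proof}
Let $J=(a,b)$ be a bounded component of $O_A$. By Lemma \ref{lem:D}(b) and integration by parts,
\[
 2\int_a^bD_A\,dk=\int_J(y-a)(b-y)\,\nu_{A^c}(dy)+(b-a)\int_A\big(T_x(a)+T_x(b)\big)\,\mu(dx).
\]
For $x\in J$ we have $T_x(a)+T_x(b)=\int\dist(y,J)\,\Q_x(dy)$. If $J$ is an unbounded component with a finite endpoint $k_0$, then $D_A(k_0)=0$. Hence $T_x(k_0)=0$ for $\mu$-a.e.\ $x\in A$, so $\dist(y,J)=0$ holds $\Q$-a.e.\ on $(A\cap J)\times\R$. This is trivially true for $J=\R$ as well. Summing over the components gives
\begin{equation}\label{eq:def1}
 \int_{A^c\times\R}\inn(y,I_A(x))\,d\Q+\int_{A\times\R}|I_A(x)|\dist(y,I_A(x))\,d\Q\le2V_A.
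\end{equation}

For the remaining term let
\[
 H(k):=\int_AT_x(k)\,\mathbf 1_{\{k\notin\operatorname{int}I_A(x)\}}\,\mu(dx).
\]
We claim that $H\le D_A$. Outside $O_A$ the two functions agree. On a component $J$ we have $H=\int_{A\setminus J}T_x\,\mu(dx)$. If $J$ is bounded, the latter function is convex on $\bar J$ and at most $D_A$ at both endpoints, so it lies below the concave function $D_A$. If $J$ is unbounded with endpoint $k_0$, then $T_x\le T_x(k_0)=0$ on $J$ for $\mu$-a.e.\ $x\in A\setminus J$, so $H=0$ on $J$. If $J=\R$, then $H=0$ as well. This proves the claim, and therefore
\[
 \int_{A\times\R}\dist(y,I_A(x))^2\,d\Q=2\int H\,dk\le2V_A.
\]
Adding \eqref{eq:def1} finishes the proof.
\end{proof}

\section{A Comparison of Two Conditional Laws}\label{sec:two}

In this section $\alpha$ and $\beta$ are probability measures with the same mean $x$ and finite variance. Later they will be $\Q_x$ and $\Q^l_x$. We abbreviate $W:=W(\alpha,\beta)$ and $z:=\int|C_\alpha-C_\beta|\,dk$. First we consider the situation in which $\beta$ lives between two nested intervals.

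\begin{lemma}\label{lem:ring}
Let $-\infty\le a'\le a<x<b\le b'<\infty$ with $a$ finite, and put $I:=[a,b]$, $I':=[a',b']\cap\R$. Suppose that $\beta$ is concentrated on $I'\setminus(a,b)$. With $p:=F_\beta(a)$ and $e:=\int(\inn(y,I)+\out(y,I'))\,\alpha(dy)$ we have
\[
 W\le2(b'-b)+\frac{4e}{b-a}+2\min\big\{p(a-a'),\,2\sqrt{pz}\big\}.
\]
\end{lemma}

\begin{proof}
Let $e_1:=\int_{(a,b)}\min\{y-a,b-y\}\,\alpha(dy)$ and $e_2:=\int\dist(y,I')\,\alpha(dy)$. Then $e_1+e_2\le2e/(b-a)$. Denote the minimum in the statement by $e_3$. It suffices to show that one of the two integrals in \eqref{eq:onesided} is at most $b'-b+e_1+e_2+e_3$. Put $\bar y:=(a+b)/2$ and note that $F_\beta=p$ on $[a,b)$.
\begin{description}
\item[Case 1] $F_\alpha(\bar y)\ge p$.

We integrate $(F_\beta-F_\alpha)_+$. The part over $(-\infty,a)$ is at most $e_3$, by Lemma \ref{lem:smooth} and because $F_\beta$ vanishes below $a'$. The part over $(a,b)$ is at most $\int_a^{\bar y}(F_\alpha(\bar y)-F_\alpha(y))\,dy\le e_1$. The part over $(b,\infty)$ is at most $\int_b^\infty(1-F_\alpha)\,dy\le b'-b+e_2$.

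\item[Case 2] $F_\alpha(\bar y)<p$.

We integrate $(F_\alpha-F_\beta)_+$. Since $F_\alpha(a)\le p$, the part over $(-\infty,a)$ is at most $p(a-a')+e_2$. By Lemma \ref{lem:smooth} it is also at most $2\sqrt{pz}$, hence at most $e_2+e_3$. The part over $(a,b)$ is at most $\int_{\bar y}^b(F_\alpha(y)-F_\alpha(\bar y))\,dy\le e_1$. The part over $(b,\infty)$ is at most $\int_b^\infty(1-F_\beta)\,dy\le b'-b$.\qedhere
\end{description}
\end{proof}

We will not be able to control the movement of the endpoints separately. Instead we use a single number. A closed interval $I$ is an \emph{interval around $x$} if $I=\{x\}$ or $x\in\operatorname{int}I$. If its endpoints are $a\le b$, possibly infinite, we define $h(x,I)\in[0,\infty]$ by
\begin{equation}\label{eq:h}
 \frac1{h(x,I)}=\frac1{x-a}+\frac1{b-x}.
\end{equation}
This number increases with $I$. If $I\ne\R$, there is an affine function $\varphi$ with slope in $[0,1]$ such that
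\begin{equation}\label{eq:chord}
 \varphi(x)=h(x,I),\qquad\varphi(y)\ge(y-x)_+\text{ on }I,\qquad\varphi(y)\le(y-x)_+\text{ outside }\operatorname{int}I.
\end{equation}
Indeed, for $I=[a,b]$ with $a<b$ take the chord of $(y-x)_+$. For $I=\{x\}$, $(-\infty,b]$ and $[a,\infty)$ take $0$, $b-x$ and $y-a$ respectively.

The following lemma is the core of the proof. Its idea is as follows. An endpoint which is reached with small probability $p$ may move by about $\delta/p^2$ while $h$ changes by $\delta$. To obtain accuracy $\eta$ in Lemma \ref{lem:ring} we must therefore take $\delta$ as small as $p\eta$. This enlarges the available bound on $e$ by a factor $1/p$, but the length $b-a$ is larger by the same factor.

\begin{lemma}\label{lem:key}
Let $r_0\ge0$ and let $I_r^-\subseteq I_r^+$, $r>0$, be intervals around $x$. Assume that $I_r^-$ decreases and $I_r^+$ increases with $r$, that both are constant for $0<r<r_0$, and that $\beta$ is concentrated on $I_r^+\setminus\operatorname{int}I_r^-$ for every $r$. Put
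\[
 e_r:=\int\big(\inn(y,I_r^-)+\out(y,I_r^+)\big)\,\alpha(dy).
\]
Suppose that $m,s>0$ satisfy
\begin{gather}
 \int_0^\infty e_r\,dr+r_0z\le s,\label{eq:s}\\
 \min\big\{W,\ h(x,I_r^+)-h(x,I_r^-)\big\}\le mr\qquad\text{for all }r>r_0.\label{eq:m}
\end{gather}
Then $W\le50(ms)^{1/3}$.
\end{lemma}

\begin{proof}
Let $I_0=[a_0,b_0]$ be the closure of $\bigcup_rI_r^-$. It is an interval around $x$ whose interior has no $\beta$-mass, so it is bounded. Put $h_0:=h(x,I_0)$ and note that $I_r^-\subseteq I_0\subseteq I_r^+$ for all $r$.

Let $\eta:=(ms)^{1/3}$ and $\delta_0:=mr_0$. If $\delta_0\ge\eta$, then $z\le s/r_0=\eta^3/\delta_0\le\eta^2$, and Lemma \ref{lem:smooth} gives $W\le4\eta$. So we may assume that $\delta_0<\eta$, and also that $W>2\eta$. For every positive $\delta\in[\delta_0,\eta]$ there is then an $r\in(\delta/m,2\delta/m)$ with
\begin{equation}\label{eq:window}
 e_r\le\eta^3/\delta\qquad\text{and}\qquad h(x,I_r^+)-h(x,I_r^-)\le2\delta.
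\end{equation}
Indeed, averaging in \eqref{eq:s} gives an $r$ with the first property. The second follows from \eqref{eq:m}, since $r>r_0$ and $mr<2\delta<W$.

\medskip\noindent\textbf{Case I:} $h_0\le10\eta$.

Use \eqref{eq:window} with $\delta=\eta$, so that $h(x,I_r^+)\le12\eta$. Let $\varphi$ be as in \eqref{eq:chord} for $I_r^+$. Since $(y-x)_+-\varphi(y)$ is $1$-Lipschitz, we have $(y-x)_+\le\varphi(y)+\dist(y,I_r^+)$ for all $y$. Comparing both measures with the point mass at $x$, we obtain
\[
 W\le2\int(y-x)_+\,(\alpha+\beta)(dy)\le4h(x,I_r^+)+2\sqrt{e_r}\le50\eta.
\]

\noindent\textbf{Case II:} $h_0>10\eta$.

The assumptions and the claim are invariant under reflection at $x$. Hence we may assume that $p_0:=(b_0-x)/(b_0-a_0)\le\frac12$. Then
\[
 x-a_0=h_0/p_0,\qquad b_0-x=h_0/(1-p_0)\le2h_0.
\]
Consider any $r$ for which the second inequality in \eqref{eq:window} holds with some $\delta\le\eta$. Let $a,b$ be the endpoints of $I_r^-$ and $a',b'$ those of $I_r^+$. Since $h(x,I_r^-)\ge\frac45h_0$ and $h(x,I_r^+)\ge h_0$, we have $a<x<b$, and \eqref{eq:h} gives
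\begin{equation}\label{eq:theta}
 \Big(\frac1{x-a}-\frac1{x-a'}\Big)+\Big(\frac1{b-x}-\frac1{b'-x}\Big)\le\theta:=\frac{5\delta}{2h_0^2}.
\end{equation}
Both brackets are nonnegative. As $\theta\le\frac1{4h_0}\le\frac1{2(b_0-x)}$, it follows that $b'-x\le2(b_0-x)\le4h_0$. Moreover $p:=F_\beta(a)$ equals $F_\beta(a_0)$, and so $x\le pa_0+(1-p)b'$. Together we get
\begin{equation}\label{eq:right}
 b'-b\le\theta(b-x)(b'-x)\le20\delta,\qquad p\le\frac{b'-x}{b'-a_0}\le2p_0.
\end{equation}
It remains to choose $r$ and $\delta$.
\begin{description}
\item[Case 1] $\delta_0\le p_0\eta$.

Take $r$ from \eqref{eq:window} with $\delta=p_0\eta\le\eta/2$. Then $e_r\le\eta^2/p_0$ and $\theta\le\frac1{4(x-a_0)}$. Thus \eqref{eq:theta} implies
\[
 \frac{4h_0}{5p_0}\le x-a\le\frac{h_0}{p_0},\qquad x-a'\le\frac{4h_0}{3p_0},\qquad a-a'\le\theta(x-a)(x-a')\le\frac{10\eta}{3p_0}.
\]
In particular $b-a\ge8\eta/p_0$. Lemma \ref{lem:ring} and \eqref{eq:right} give $W\le20\eta+\frac12\eta+\frac{40}3\eta<50\eta$.

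\item[Case 2] $p_0\eta<\delta_0<\eta$.

Here $r_0>0$, and we take any $r\in(0,r_0)$. Then $I_r^-=I_0$, so $b-a\ge10\eta/p_0$. By the monotonicity of the intervals, the second inequality in \eqref{eq:window} holds for this $r$ with $\delta=\delta_0$. Since $e_r$ is constant on $(0,r_0)$, \eqref{eq:s} shows that $e_r$ and $z$ are both at most $\eta^3/\delta_0\le\eta^2/p_0$. Now Lemma \ref{lem:ring} and \eqref{eq:right} give $W\le40\eta+\frac25\eta+4\sqrt2\,\eta<50\eta$.\qedhere
\end{description}
\end{proof}

\section{An Error Bound for Almost Optimal Solutions of (P)}\label{sec:main}

We can now prove the main result. We have made no effort to optimize the constant.

\begin{theorem}\label{theo:main}
Let $\mu\le_c\nu$, let $\nu$ have finite standard deviation $\sigma$, and let the payoff $c$ satisfy $(\mathrm{SM}_\kappa)$ with $\kappa>0$. Put $K:=6000$. Then every $\Q\in\M$ satisfies
\begin{equation}\label{eq:main}
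 d(\Q,\Q^l)=\int W(\Q_x,\Q^l_x)\,\mu(dx)\le K\Big(\frac{\sigma\,\eps(\Q)}{\kappa}\Big)^{1/3}.
\end{equation}
If $\nu$ is supported by an interval of length $L$, then in addition for all $\eta>0$
\begin{equation}\label{eq:tail}
 \mu\big(\{x:W(\Q_x,\Q^l_x)>\eta\}\big)\le K\Big(\frac{L\,\eps(\Q)}{\kappa\,\eta^3}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:key} with
\[
 \alpha=\Q_x,\qquad\beta=\Q^l_x,\qquad r_0(x)=\tfrac12\mu(\{x\}),\qquad I_r^\pm(x)=I_{A_{\tau(x)\pm r}}(x).
\]
We write $W(x)$, $z(x)$, $e_r(x)$ and $h_0(x)$ for the quantities which appear in that lemma and its proof.

\medskip\noindent\emph{Step 1: The intervals have the required properties for $\mu$-a.e.\ $x$.}
They are nested because $O_A$ increases with $A$. For $0<r<r_0(x)$ we have
\begin{equation}\label{eq:atom}
 A_{\tau(x)-r}=(-\infty,x),\qquad A_{\tau(x)+r}=(-\infty,x],
\end{equation}
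so the intervals are constant for these $r$.

Fix $t$. For $\mu$-a.e.\ $x\notin A_t$ we have $\Q^l_x(O_{A_t})=0$ by Lemma \ref{lem:D}(a). For $\mu$-a.e.\ $x\in A_t$ the continuous function $T^l_x$ vanishes on a fixed countable dense subset of $\R\setminus O_{A_t}$, and hence on all of this set. In particular it vanishes at the finite endpoints of $I_{A_t}(x)$, which means that $\Q^l_x(I_{A_t}(x))=1$. We discard the exceptional sets for all rational $t$. Given $r>0$, we use one rational $t$ in $(\tau(x)-r,\tau(x))$ and one in $(\tau(x),\tau(x)+r)$. This shows that $\Q^l_x$ is concentrated on $I_r^+(x)\setminus\operatorname{int}I_r^-(x)$.

\medskip\noindent\emph{Step 2: Condition \eqref{eq:s} fails on a set of $\mu$-measure at most $5G/s$.}
Integrating Lemma \ref{lem:defect} for $A=A_t$ over $t\in\R$ gives
\[
 \int\int_0^\infty e_r(x)\,dr\,\mu(dx)\le4G.
\]
If $x$ is an atom of $\mu$, then $\mu(\{x\})(C_{\Q_x}-C_{\Q^l_x})=D_{(-\infty,x]}-D_{(-\infty,x)}$. By Lemma \ref{lem:D}(c) and \eqref{eq:atom},
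\[
 \mu(\{x\})\,r_0(x)z(x)\le r_0(x)\big(V_{(-\infty,x)}+V_{(-\infty,x]}\big)=\int_{\tau(x)-r_0(x)}^{\tau(x)+r_0(x)}V_{A_t}\,dt.
\]
For different atoms these ranges of integration do not overlap. Hence $\int r_0z\,d\mu\le G$, and the claim follows from Markov's inequality.

\medskip\noindent\emph{Step 3: Condition \eqref{eq:m} fails only on a small set.}
Put $\xi(x):=x+h_0(x)$. For a compact interval $J$ let
\[
 E_J:=\{x:[\xi(x)-W(x),\,\xi(x)+W(x)]\subseteq J\}.
\]
We show that the set $B$ of all $x\in E_J$ which violate \eqref{eq:m} has $\mu$-measure at most $4|J|/m$.

For fixed $t$ the map $x\mapsto x+h(x,I_{A_t}(x))$ is nondecreasing. Indeed, it is the identity outside $O_{A_t}$. On a bounded component $(a,b)$ it equals $b-(b-x)^2/(b-a)$, which increases from $a$ to $b$. On components $(-\infty,b)$, $(a,\infty)$ and $\R$ it equals $b$, $2x-a$ and $\infty$ respectively. The map is also nondecreasing in $t$. Therefore
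\[
 \Lambda(t):=\sup_{x\in A_t}\big(x+h(x,I_{A_t}(x))\big)\in[-\infty,\infty]
\]
is nondecreasing. Since $x$ belongs to $A_{\tau(x)+r}$ and lies to the right of $A_{\tau(x)-r}$, we have
\[
 \Lambda(\tau(x)-r)\le x+h(x,I_r^-(x))\le\xi(x)\le x+h(x,I_r^+(x))\le\Lambda(\tau(x)+r).
\]
Let $\Lambda_J$ be $\Lambda$ truncated to take values in $J$. For $x\in E_J$ it follows that
\[
 \Lambda_J(\tau(x)+r)-\Lambda_J(\tau(x)-r)\ge\min\big\{W(x),\ h(x,I_r^+(x))-h(x,I_r^-(x))\big\},
\]
because the left-hand side is at least $W(x)$ as soon as one of the two values is truncated.

Thus for each $x\in B$ there is an interval $(\tau(x)-r,\tau(x)+r)$ with $r>r_0(x)$ over which $\Lambda_J$ increases by more than $mr$. Let $U$ be the union of these intervals. We use the covering argument from the Hardy--Littlewood maximal inequality. A compact subset of $U$ has a minimal finite subcover, and this splits into two families of pairwise disjoint intervals. In each family the increments of $\Lambda_J$ add up to at most $|J|$, so the lengths add up to at most $2|J|/m$. Hence $U$ has Lebesgue measure at most $4|J|/m$.

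Finally, the quantile function of $\mu$ maps the uniform law on $(0,1)$ to $\mu$. If it maps $t$ to $x\in B$, then $|t-\tau(x)|\le r_0(x)$ and so $t\in U$. This proves the claim.

\medskip\noindent\emph{Step 4: Conclusion.}
By Lemma \ref{lem:key} and Steps 1--3, for all $m,s>0$ and all compact intervals $J$,
\begin{equation}\label{eq:three}
 \mu\big(W>50(ms)^{1/3}\big)\le\mu(E_J^c)+\frac{4|J|}m+\frac{5G}s.
\end{equation}
If $G=0$, we replace $G$ below by a positive number and let it tend to zero. Since $\Q^l_x$ does not charge the interior of $I_0$, \eqref{eq:chord} yields
\begin{equation}\label{eq:h0}
 0\le h_0(x)\le\int(y-x)_+\,\Q^l_x(dy).
\end{equation}

For \eqref{eq:main} we may assume that the margins have mean zero. Let $\sigma_x$ and $\sigma^l_x$ be the standard deviations of $\Q_x$ and $\Q^l_x$. Then $W(x)\le\sigma_x+\sigma^l_x$, and $h_0(x)\le\frac12\sigma^l_x$ by \eqref{eq:h0}. Hence in $L^2(\mu)$
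\[
 \big\||\xi|+W\big\|_2\le\sqrt{\Eop[X^2]}+\tfrac52\sqrt{\sigma^2-\Eop[X^2]}\le3\sigma.
\]
For $J=[-R,R]$ this gives $\mu(E_J^c)\le9\sigma^2/R^2$. Given $t\in(0,1)$, choose
\[
 R=3\sigma(3/t)^{1/2},\qquad m=24\sigma(3/t)^{3/2},\qquad s=15G/t.
\]
Then each term on the right of \eqref{eq:three} is at most $t/3$, so
\[
 \mu\big(W>50(120\,\sigma G)^{1/3}(3/t)^{5/6}\big)\le t.
\]
Integrating this bound on the quantiles of $W$ over $t\in(0,1)$, we obtain
\[
 \int W\,d\mu\le50\cdot120^{1/3}\cdot3^{5/6}\cdot6\,(\sigma G)^{1/3}\le K(\sigma G)^{1/3}.
\]
As $G\le\eps(\Q)/\kappa$ by Lemma \ref{lem:gap}, this is \eqref{eq:main}.

If $\nu$ is supported by an interval of length $L$, then for $\mu$-a.e.\ $x$ we have $W(x)\le L$, and $\xi(x)$ lies in that interval by \eqref{eq:h0}. So $\mu(E_J^c)=0$ for an interval $J$ of length $3L$. Minimizing $12L/m+5G/s$ subject to $ms=(\eta/50)^3$ gives $2(60\cdot50^3LG/\eta^3)^{1/2}$, which implies \eqref{eq:tail}.
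\end{proof}

For $\eps(\Q)=0$ the theorem says that $\Q=\Q^l$. By Lemma \ref{lem:suff}(a) it therefore contains the optimality statement of \cite[Theorem 4.2]{BS}. For a positive gap it gives, for example, the following two estimates.

\begin{corollary}
Let the assumptions of Theorem \ref{theo:main} hold.
\begin{enumerate}
\item[(a)] Suppose that $\mu$ has no atoms, so that $\Q^l$ is concentrated on the graphs of two functions $y_d$ and $y_u$ \cite[Corollary 1.6]{BJ}. Then every $\Q\in\M$ satisfies
\[
 \Eop_\Q\big[\min\{|Y-y_d(X)|,\,|Y-y_u(X)|\}\big]\le K\big(\sigma\eps(\Q)/\kappa\big)^{1/3}.
\]
\item[(b)] In the discrete case let $\gamma>0$ and let $\Q^\gamma$ maximize $\Eop_\Q[c]-\gamma\,\mathrm{KL}(\Q\,|\,\mu\otimes\nu)$ over $\M$, where $\mathrm{KL}$ is the relative entropy. Then
\[
 d(\Q^\gamma,\Q^l)\le K\big(\sigma\gamma\log(\min\{N,M\})/\kappa\big)^{1/3}.
\]
\end{enumerate}
\end{corollary}

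\begin{proof}
The integrand in (a) is $1$-Lipschitz in $y$ and vanishes $\Q^l$-a.s. In (b) the relative entropy of every plan lies between $0$ and $\log\min\{N,M\}$. Comparing $\Q^\gamma$ with $\Q^l$ thus gives $\eps(\Q^\gamma)\le\gamma\log\min\{N,M\}$.
\end{proof}

The theorem also gives information about payoffs which violate the Spence Mirrlees condition. For instance, we may add to $c$ a forward start straddle $\gamma|y-x|$, or a call $\gamma\mathbf 1_B(x)(y-k)_+$ with an arbitrary Borel knock-in region $B$.

\begin{corollary}\label{cor:pert}
Let the assumptions of Theorem \ref{theo:main} hold. Let $g:\R^2\to\R$ be measurable, $\gamma$-Lipschitz in $y$, and such that $g(\cdot,0)\in L^1(\mu)$. Then
\[
 \sup_{\Q\in\M}\Eop_\Q[c+g]-\Eop_{\Q^l}[c+g]\le(K\gamma)^{3/2}\sqrt{\sigma/\kappa}.
\]
Every $\Q\in\M$ with $\Eop_\Q[c+g]\ge\Eop_{\Q^l}[c+g]$ satisfies $d(\Q,\Q^l)\le K^{3/2}\sqrt{\gamma\sigma/\kappa}$.
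\end{corollary}

\begin{proof}
Write $d:=d(\Q,\Q^l)$. By \eqref{eq:main},
\[
 \Eop_\Q[c+g]-\Eop_{\Q^l}[c+g]\le\gamma d-\eps(\Q)\le\gamma d-\frac{\kappa d^3}{K^3\sigma}.
\]
The right-hand side is negative unless $d^2\le K^3\gamma\sigma/\kappa$, and it is always at most $\gamma d$.
\end{proof}

\begin{remark}\label{rem:joint}
Suppose that \eqref{eq:SM} holds with $x'-x$ in place of $\mu([x,x'])$, and that $\mu$ is arbitrary. Section \ref{sec:example} shows that the conditional laws can then no longer be controlled uniformly. The joint laws still can, by a standard smoothing argument.

Let $g$ be $1$-Lipschitz on $\R^2$ for the norm $|x|+|y|$, and let $g_r$ be its average over centered squares of side $r$. Then $|g_r-g|\le r/2$, and $\partial_x\partial_yg_r$ is $4r^{-2}$-Lipschitz in $y$. Hence $c-\frac{\kappa r^2}4g_r$ satisfies $(\mathrm{SM}_0)$, and Lemma \ref{lem:gap} gives
\[
 \int g\,d(\Q^l-\Q)\le r+\frac{4\eps(\Q)}{\kappa r^2}.
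\]
Minimizing over $r$ shows that the Wasserstein distance of $\Q$ and $\Q^l$ on $\R^2$ is at most $3(\eps(\Q)/\kappa)^{1/3}$.
\end{remark}

\begin{remark}
If $c$ satisfies $(\mathrm{SM}_\kappa)$, then so does $-c(-x,-y)$ for the reflected margins. Hence all results carry over to the lower price bound, with the right-monotone plan in place of $\Q^l$.
\end{remark}

\section{An Example}\label{sec:example}

We finish by showing that the estimates are sharp. For $t\in(0,1]$ consider the margins
\[
 \mu=\tfrac12(\delta_{-t}+\delta_t)\le_c\nu=\tfrac38\delta_{-2}+\tfrac14\delta_0+\tfrac38\delta_2
\]
and the payoff $c(x,y)=xy^2$. The left-monotone plan is given by
\[
 \Q^l_{-t}=\tfrac{1+t}4\delta_{-2}+\tfrac12\delta_0+\tfrac{1-t}4\delta_2,\qquad\Q^l_t=\tfrac{2-t}4\delta_{-2}+\tfrac{2+t}4\delta_2.
\]
Let $\Q$ be its image under $(x,y)\mapsto(-x,-y)$. Then $\Eop_{\Q^l}[c]=t$ and $\Eop_\Q[c]=-t$, while $W(\Q_x,\Q^l_x)=1$ at both atoms. Letting $t\to0$ we see that a lower bound on $c_{xyy}$ alone gives no bound on $d$. This is the reason for the factor $\mu([x,x'])$ in \eqref{eq:SM}.

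Now take $t=1$ and put $w:=1/(4n)$ for an integer $n\ge1$. Shrink the example by the factor $w$ and place $n$ copies, each of weight $1/n$, at the centers $(4i-2)w$, $i=1,\ldots,n$. The new margins live on $[0,1]$, and $\mu$ is uniform on the $N=2n$ points $w,3w,\ldots,1-w$. We have $\mu([x,x'])\le2(x'-x)$ on the support, so $c$ satisfies $(\mathrm{SM}_1)$ for every $n$. The copies meet only at their endpoints. Hence the left-monotone plans of the copies add up to $\Q^l$. Let $\Q$ be the sum of their mirror images. A translation changes $c$ only by terms whose expectation is fixed by the margins and the martingale property. Therefore
\[
 \eps(\Q)=2w^3,\qquad W(\Q_x,\Q^l_x)=w\quad\text{for all }x\in\supp(\mu).
\]
Since $\sigma\le\frac12$, we get $d(\Q,\Q^l)\ge(\sigma\eps(\Q)/\kappa)^{1/3}$. So \eqref{eq:main} is sharp up to the value of $K$. Moreover $d(\Q,\Q^l)/\eps(\Q)=2N^2$, which shows how the constant in a linear error bound deteriorates.

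The same plans show that the exponent $3/2$ in Corollary \ref{cor:pert} is sharp. For $x$ in the copy with center $\bar x$ let $g(x,y):=-\gamma\operatorname{sign}(x-\bar x)|y-\bar x|$, where $\gamma:=4w^2$. Then
\[
 \Eop_\Q[c+g]-\Eop_{\Q^l}[c+g]=\gamma w-2w^3=\tfrac14\gamma^{3/2}.
\]

For \eqref{eq:tail}, give these plans the weight $\theta\in(0,1)$, put the remaining mass at $(1,1)$, and use the payoff $\tau(x)y^2$. It satisfies $(\mathrm{SM}_1)$ because $2(\tau(x')-\tau(x))\ge\mu([x,x'])$, and it equals $\theta xy^2$ on the copies. Thus $L=1$, $\eps(\Q)=2\theta^2w^3$ and $\mu(W>w/2)=\theta$. For $\eta=w/2$ the right-hand side of \eqref{eq:tail} equals $4K\theta$, so this bound is sharp for all $n$ and $\theta$.

Finally, the exponent $1/3$ cannot be raised even if the constant is allowed to depend on the margins. Let $c(x,y)=xy^2$ again. For $i\ge1$ fill the interval $[\frac1{i+1},\frac1i]$, whose length we call $L_i$, with $2^i$ copies of scale $w_i=L_i2^{-i-2}$ and of total weight $L_i$. This defines one pair of margins, for which $(\mathrm{SM}_1)$ still holds. Let $\Q^{(i)}$ arise from $\Q^l$ by mirroring the copies in the $i$-th interval only. Then
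\[
 d(\Q^{(i)},\Q^l)=L_iw_i,\qquad\eps(\Q^{(i)})=2L_iw_i^3.
\]
As $L_i$ decays polynomially and $w_i$ exponentially, $d(\Q^{(i)},\Q^l)/\eps(\Q^{(i)})^q\to\infty$ for every $q>1/3$.

\end{document}
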